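# Secure Aggregation of Short Inputs with Uncoded Groupwise Keys: The Optimal First-Round Overhead up to Logarithmic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-round secure aggregation with uncoded groupwise keys, every $S$ out of $K$ users share an independent key, and at least $U$ users survive. When $2\le S\le K-U$, the first-round message must be longer than the input. Wan, Sun, Ji, Mi and Caire proved that its optimal rate is $1/(1-p)$, where $p=\binom{d}{S-1}/\binom{K-1}{S-1}$ and $d=K-1-U$. Their scheme needs long inputs. We ask what the first round costs for inputs of a given length $L$, down to a single bit.

For fixed $S$ and field size, with zero error and zero leakage, we show that the least excess of the first-round entropy over $L$ is
$$\frac{pL}{1-p}+\sqrt{Lpd}+pd,$$
up to a factor $O(\log K)$ and an additive term $O(1+\log L)$. The second round is unconstrained, and has polynomial length in our scheme. For linear schemes, the last two terms are replaced by $d$. In particular, one-bit inputs can be aggregated with bounded first-round entropy against $K^{1-1/S-o(1)}$ dropouts, and this exponent is optimal. A linear scheme with bounded first-round entropy tolerates only boundedly many dropouts.

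## I. Introduction

### A. Background on secure aggregation

Secure aggregation [1] lets a server learn the sum of the users' inputs and nothing else, even if some users drop out. The users first upload masked inputs. The server announces whose uploads arrived, and the remaining users then help it remove the sum of the masks.

Information theoretic studies usually measure communication per input symbol, with the input as long as the code requires. This suits large model updates. It says less about votes, counters and other inputs that are short compared with the number of users.

### B. Information theoretic secure aggregation with groupwise keys

Zhao and Sun [2] showed that, with arbitrarily correlated keys, the optimal rates of the two rounds are $1$ and $1/U$. Uncoded groupwise keys were introduced in [3], where the same rates were achieved for $S>K-U$. The case $2\le S\le K-U$ was settled in [4]. There, all the holders of a key can drop, and the first-round rate rises to $1/(1-p)$. Groupwise keys have also been studied in one-round summation [5] and in decentralized and hierarchical networks [6], [7]. Schemes that adapt to the realized dropouts are studied in [8].

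The scheme of [4] divides each input into $U\big(\binom{K-1}{S-1}-\binom{d}{S-1}\big)$ parts over a large field. This suggests a question which, to our knowledge, has not been asked: *how large is the first-round penalty when the input length is prescribed?*

The closest problem in cryptography is broadcast secret sharing [9], in which one sender uses groupwise keys to share a secret through a public message. The information theoretic bounds in [9], like the converse in [4], are proportional to the length of the secret.

### C. Main Contribution

For fixed $S$ and field size, we answer the question for every $L$, up to logarithmic terms.

- We prove a converse for arbitrary zero-error, zero-leakage schemes which contains the converse of [4] and adds the terms $\sqrt{Lpd}$ and $pd$. Its main tool is a concentration inequality for independent labels on the edges of a complete hypergraph, where labels may be changed only *inside* a set of $d$ vertices. For $S=2$ this is classical concentration of measure, as in [13]. The proof follows Frankl and Rödl [14] in fixing one coordinate at a time while tracking the product of two measures.
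- We give a nonlinear scheme that matches the converse up to logarithmic terms. Each user derives its mask by rounding its keys to a codeword. The rounding is the random-code construction of Bogdanov and Mossel [10], with a margin added for worst-case erasures. A short public index makes the rounding safe, much as helper messages do in [11], [12]. We then give a second round that securely adds these nonlinear masks.
- We show that linear schemes can need polynomially more first-round overhead. For one-bit inputs and pairwise keys, we also find the optimal first-round entropy to within $O(\log K)$ bits.

These results concern the first round. The second round of the nonlinear scheme is much longer than $L/U$, and we claim no saving in total communication.

### D. Paper Organization

Section II describes the model, and Section III states the results. Sections IV and V give the converse and the schemes. Section VI concludes, and the Appendices contain the remaining proofs.

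### E. Notation Convention

We write $[n]=\{1,\dots,n\}$, and $\binom{\mathcal B}{s}$ for the family of $s$-subsets of $\mathcal B$. Relative entropy is denoted by $\mathrm{KL}$, the binary entropy in bits by $H_2$, and $\max\{x,0\}$ by $x^+$. Entropies are in base $q$ unless stated otherwise. Probability spaces are finite, and key values of probability zero are discarded.

## II. System Model

We use the model of [3], [4], with $U\ge1$ and $2\le S\le K-U$. User $k\in[K]$ has an input $W_k$, uniform on $\mathbb F_q^L$. Each set of $S$ users shares a key, whose size and distribution the designer chooses. All inputs and keys are mutually independent. Let $Z_k$ denote the keys of user $k$.

*First round.* User $k$ sends a function $X_k$ of $(W_k,Z_k)$. The messages of a set $\mathcal U_1$ with $|\mathcal U_1|\ge U$ arrive.

*Second round.* The server announces $\mathcal U_1$. Each $k\in\mathcal U_1$ sends a function $Y_k^{\mathcal U_1}$ of $(W_k,Z_k)$. The messages of a set $\mathcal U_2\subseteq\mathcal U_1$ with $|\mathcal U_2|\ge U$ arrive.

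*Decoding.* For all such $\mathcal U_1$ and $\mathcal U_2$,
$$H\Big(\sum_{k\in\mathcal U_1}W_k\,\Big|\,(X_k)_{k\in\mathcal U_1},(Y_k^{\mathcal U_1})_{k\in\mathcal U_2}\Big)=0.\tag{1}$$

*Security.* Late messages may still reach the server, so for every $\mathcal U_1$ we require
$$I\Big((W_k)_{k\in[K]};(X_k)_{k\in[K]},(Y_k^{\mathcal U_1})_{k\in\mathcal U_1}\,\Big|\,\sum_{k\in\mathcal U_1}W_k\Big)=0.\tag{2}$$

*Objective.* As in [4], a message is measured by its entropy. Let $\ell^\star(L)$ be the infimum of $\max_kH(X_k)$ over all schemes with input length $L$. We call $\ell^\star(L)-L$ the *overhead*.

A scheme is *linear* if its keys are uniform vectors over $\mathbb F_q$ and each $X_k$ is $\mathbb F_q$-linear in $(W_k,Z_k)$. Let $\ell_{\rm lin}(L)$ be the same infimum over linear schemes.

Throughout, we put
$$n=K-1,\quad s=S-1,\quad d=K-1-U,\quad p=\frac{\binom ds}{\binom ns},\quad h=1+\ln\binom nd .$$
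Thus $1\le s\le d<n$, and $p$ is the fraction of a user's keys that are unknown to a given set of $U$ other users. Standard binomial estimates give
$$\Big(\frac d{en}\Big)^s\le p\le\Big(\frac dn\Big)^s,\qquad h\le\min\{d,U\}\ln(en),\qquad h\le K.\tag{3}$$

*Existing result.* Let $R_1$ and $R_2$ be the largest message entropies in the two rounds, divided by $L$.

**Theorem 1 ([4]).** *If $L$ may be chosen freely, the capacity region is $\{(R_1,R_2):R_1\ge 1/(1-p),\ R_2\ge1/U\}$.*

## III. Main Result

**Theorem 2.** *There are constants $c=c(S,q)>0$ and $C=C(q)$ such that, for $2\le S\le K-U$ and every $L\ge1$,*
$$\ell^\star(L)\ge\max\Big\{\frac L{1-p},\ L+c\big(\sqrt{Lpd}+pd\big)-\log_qL-4\Big\},\tag{4}$$
$$\ell^\star(L)\le\frac{L+C\big(\sqrt{Lph}+ph+1\big)}{1-p}.\tag{5}$$
*The bound (5) is met by a scheme whose second-round messages have at most $CK^{S+2}L$ symbols.*

**Theorem 3.** *For the same parameters,*
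$$\max\Big\{\frac L{1-p},\ L+\Big\lfloor\frac ds\Big\rfloor\Big\}\le\ell_{\rm lin}(L)\le\frac{L+C\big(\sqrt{Lph}+h\big)}{1-p}.\tag{6}$$

**Theorem 4.** *If $S=q=2$ and $U\le K-2$, then*
$$\ell^\star(1)=n\Big(1-H_2\Big(\frac{U-1}{2n}\Big)\Big)+O(\log K),$$
*and the leading term is itself a lower bound on $\ell^\star(1)$.*

In the following remarks, $S$ and $q$ are fixed.

- **The bounds match up to logarithmic terms.** By (4), the overhead is at least a constant times
$$E=\frac{pL}{1-p}+\sqrt{Lpd}+pd,$$
minus $\log_qL+4$. By (5), it is $O(E\log K+1)$. For $d\le n/2$ this is immediate from (3). For $d>n/2$, (3) gives $1-p\ge U/n$ and $pd=\Theta(K)$. Hence $h/(1-p)=O(pd\log K)$, and we use $\sqrt{Lph}\le pL+h$. In the same way, the linear overhead is $pL/(1-p)+d$ up to a factor $O(\log K)$.

- **There are three regimes.** For $U\ge K/2$, the overheads are as follows, up to the same logarithmic terms. Theorem 1 accounts only for the last column.

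| | $L\le pd$ | $pd\le L\le d/p$ | $L\ge d/p$ |
|---|---|---|---|
| All schemes | $pd$ | $\sqrt{Lpd}$ | $pL$ |
| Linear schemes | $d$ | $d$ | $pL$ |

- **One-symbol inputs have a threshold.** Since $pd=\Theta(d^S/K^{S-1})$, the value $\ell^\star(1)$ is bounded if $d=O\big(K^{1-1/S}/(\log K)^{1/S}\big)$. It tends to infinity if $d/K^{1-1/S}\to\infty$. If $d=K^{\alpha+o(1)}$ and $U\ge K/2$, then
$$\ell^\star(1)=K^{\max\{0,\,S\alpha-S+1\}+o(1)},\qquad \ell_{\rm lin}(1)=K^{\alpha+o(1)}.$$

- **A constant dropout fraction requires long inputs.** If $d/n$ stays bounded away from $0$ and $1$, the overhead is $\Theta(L+K)$, with no logarithmic loss. The first-round rate is then unbounded when $L=o(K)$, and approaches $1/(1-p)$ when $L/K\to\infty$.

## IV. Converse Proofs of Theorems 2 and 3

Consider user 1, and identify the other users with $[n]$. The keys of user 1 form a tuple $Z=(Z_{\mathcal V})_{\mathcal V\in\binom{[n]}s}$ with a product law $\mu$. Write $X_1=\varphi(W_1,Z)$.

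Call two tuples *$d$-close* if there is a $d$-set $\mathcal D$ such that they agree at every $\mathcal V\not\subseteq\mathcal D$. Call two sets of tuples *$d$-separated* if no element of one is $d$-close to an element of the other.

**Lemma 1.** *The message $X_1$ is independent of $W_1$. If $z,z'$ are $d$-close and $\varphi(w,z)=\varphi(w',z')$, then $w=w'$.*

*Proof.* Apply (2) with $1\notin\mathcal U_1$. The conditioning sum is independent of $(W_1,X_1)$, so $I(W_1;X_1)=0$.

For the second claim, let $\mathcal U_2=[n]\setminus\mathcal D$, and let $\mathcal U_1$ consist of these $U$ users and user 1. Keep all other inputs and keys fixed. Replacing $(w,z)$ by $(w',z')$ changes neither $X_1$ nor anything held by a user in $\mathcal U_2$. By (1), the sum is unchanged. ∎

The next inequality is the main tool. It is proved in Appendix A.

**Lemma 2.** *Let $s\le d\le b$, and let $\mu$ be a product measure with coordinates indexed by $\binom{[b]}s$. If $A_0$ and $A_1$ are $d$-separated, then*
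$$\mu(A_0)\mu(A_1)\le\exp\big(-\gamma\,d\,(d/b)^s\big),\qquad\gamma=(4s)^{-s-1}.$$

### A. Proof of (4)

In this subsection, information is measured in nats. Let $x$ be a most likely value of $X_1$, and write $\Pr(X_1=x)=e^{-a}$. Then $a\le H(X_1)$. Put
$$\Omega_w=\{z:\varphi(w,z)=x\},\qquad\Lambda=L\ln q,\qquad\Delta=a-\Lambda.$$
By Lemma 1, the $q^L$ sets $\Omega_w$ are pairwise $d$-separated, and each has measure $e^{-a}$. Their union has measure $e^{-\Delta}$. Together with Lemma 2 and (3), this gives
$$a\ge\Lambda,\qquad 2a\ge\gamma pd.\tag{7}$$
To obtain the term $\sqrt{Lpd}$, we reveal most of the keys and apply Lemma 2 to those that remain.

*Step 1: revealing keys leaves uncertainty.* Condition on $X_1=x$. Then $W=W_1$ is uniform, and given $W=w$, the tuple $Z$ has law $\nu_w=\mu(\cdot\mid\Omega_w)$.

For $d\le b\le n$, put $\pi_b=\binom bs/\binom ns$. For a $b$-set $\mathcal B$, let a superscript $\mathcal B$ denote restriction to the coordinates $\mathcal V\not\subseteq\mathcal B$.

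Order the coordinates. The chain rule writes $\mathrm{KL}(\nu_w\|\mu)=a$ as a sum of nonnegative terms, one for each $\mathcal V$. Since $\mu$ is a product measure and relative entropy is convex, conditioning on fewer earlier coordinates cannot increase a term. So $\mathrm{KL}(\nu_w^{\mathcal B}\|\mu^{\mathcal B})$ is at most the sum of the terms with $\mathcal V\not\subseteq\mathcal B$.

Averaging over $w$ and $\mathcal B$, we find a $b$-set $\mathcal B$ with
$$I(W;Z^{\mathcal B})\le\mathbb E_w\,\mathrm{KL}(\nu_w^{\mathcal B}\|\mu^{\mathcal B})\le(1-\pi_b)a.$$
Equivalently,
$$H(W\mid Z^{\mathcal B})\ge\pi_ba-\Delta.\tag{8}$$
For $b=d$, the left side is zero by separation. Thus
$$pa\le\Delta,\tag{9}$$
which is the first bound in (4).

*Step 2: separation limits the uncertainty.* Put $\Gamma_b=\gamma pd/\pi_b$, and note that $\Gamma_b\le\gamma d(d/b)^s$.

Fix a value $y$ of $Z^{\mathcal B}$ that has positive probability. The sections of the sets $\Omega_w$ at $y$ are pairwise $d$-separated in the product space on $\binom{\mathcal B}s$. Let $T(y)$ be their total measure. The posterior probability of $w$ is the measure of its section divided by $T(y)$. Let $1-\eta(y)$ be the largest posterior probability.

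The values of $w$ can be split into two groups whose posterior probabilities have product at least $2\eta(y)/9$. If the largest probability is at least $1/3$, take that value against the rest. Otherwise, add values to one group until its probability lies in $[1/3,2/3]$.

Apply Lemma 2 to the unions of the sections in the two groups. This gives $\frac29T(y)^2\eta(y)\le e^{-\Gamma_b}$, and hence
$$T(y)\eta(y)\le T(y)\sqrt{\eta(y)}\le3e^{-\Gamma_b/2}.$$
The probability of $y$ is $e^\Delta\mu^{\mathcal B}(y)T(y)$. The best guess of $W$ from $Z^{\mathcal B}$ therefore errs with probability at most $3e^{\Delta-\Gamma_b/2}$. Fano's inequality and (8) give
$$\pi_ba\le\Delta+\ln2+3\Lambda e^{\Delta-\Gamma_b/2}.\tag{10}$$

*Step 3: choosing $b$.* Let $F=\Delta+\ln(3\Lambda)+2$. If $\Gamma_b\ge2F$, the right side of (10) is less than $F$. Thus
$$\pi_ba>F\quad\Longrightarrow\quad\Gamma_b<2F.\tag{11}$$
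We claim that
$$F^2\ge\frac{\gamma\,pd\,a}{2S}.\tag{12}$$
If $a\le F$, this follows from (7). Otherwise, take the smallest $b$ with $\pi_ba>F$, which exists because $\pi_n=1$. By (9), $b>d$. So $\pi_b/\pi_{b-1}=b/(b-s)\le S$, and $\pi_b\le SF/a$. Now (11) gives $\gamma pd=\Gamma_b\pi_b\le2SF^2/a$, which proves (12).

Inserting each bound of (7) into (12), we obtain
$$F\ge\max\Big\{\sqrt{\frac{\gamma\Lambda pd}{2S}},\ \frac{\gamma pd}{2\sqrt S}\Big\}.$$
In $q$-ary symbols, the overhead is at least $\Delta/\ln q$. Since $(\ln(3\Lambda)+2)/\ln q\le\log_qL+4$, the second bound in (4) follows. ∎

### B. Proof of the lower bound in (6)

The first term comes from (4). For the second, write $X_1=\mathbf AW_1+\sum_{\mathcal V}\mathbf B_{\mathcal V}Z_{\mathcal V}$. Let $\mathcal S$ be the span of the columns of all the $\mathbf B_{\mathcal V}$. Since $X_1$ is independent of $W_1$, the columns of $\mathbf A$ lie in $\mathcal S$, and $H(X_1)=\dim\mathcal S$.

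Choose a basis of $\mathcal S$ among the columns of the $\mathbf B_{\mathcal V}$. Suppose that $\mathbf Aw$ is a combination of at most $\lfloor d/s\rfloor$ basis vectors. The corresponding sets $\mathcal V$ lie in one $d$-set. So $\varphi(w,0)=\varphi(0,z)$ for some $z$ that is $d$-close to $0$, and Lemma 1 gives $w=0$.

In this basis, $\mathbf A$ therefore generates a code of dimension $L$ and minimum distance greater than $\lfloor d/s\rfloor$. The Singleton bound gives $\dim\mathcal S\ge L+\lfloor d/s\rfloor$. ∎

## V. Achievability Proofs

We begin with the simplest instance of the scheme.

**Example 1 ($S=q=2$, $L=1$).** User $k$ shares one key bit with each other user. These bits form a word $z_k\in\mathbb F_2^n$. Call a word *decisive* if it lies within distance $r=\lfloor(U-1)/2\rfloor$ of the all-zero or the all-one word. The majority of any $U$ bits of a decisive word tells which case holds.

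Fix a public list of shifts $u_1,u_2,\dots$. User $k$ finds the first index $I_k$ for which $z_k-u_{I_k}$ is decisive, and lets $M_k$ be the majority bit of that word. It sends $(I_k,W_k+M_k)$. Complementing $z_k$ preserves $I_k$ and flips $M_k$, so the input is perfectly hidden.

In the second round, a surviving user picks random bits $R_k$ with sum zero. The server is shown the surviving bits of each $z_k$, all flipped by $R_k$. After removing the shift, it takes majorities and obtains each $M_k+R_k$. These add up to $\sum_kM_k$.

Lemma 3 below makes this precise, and gives
$$H(X_k)\le\log_2\frac{e}{\Pr(\mathrm{Bin}(n,1/2)\le r)}.\tag{13}$$
For $(K,U)=(1001,901)$, the right side is below $12$ bits. Theorem 4 gives a lower bound of $7.2$ bits, while Theorem 1 gives only about $1.11$. Every linear scheme needs at least $100$ bits. □

### A. From a template to a scheme

A *template* consists of sets $\mathcal V_1,\dots,\mathcal V_m\in\binom{[n]}s$, with repetitions allowed, a matrix $\mathbf G\in\mathbb F_q^{m\times L}$, and a nonempty set $\Omega\subseteq\mathbb F_q^m$, subject to the following condition.

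**(T)** For all $\xi,\xi'\in\Omega$, all $w\ne0$ and every $d$-set $\mathcal D$, the words $\xi+\mathbf Gw$ and $\xi'$ differ at some position $i$ with $\mathcal V_i\not\subseteq\mathcal D$.

In this section, $\mu(\Omega)=|\Omega|/q^m$.

**Lemma 3.** *A template gives a scheme with $H(X_k)\le\log_q(e/\mu(\Omega))$ and with second-round messages of at most $2K^2m$ symbols. If $\Omega=\{0\}$, the scheme can be taken linear, with $H(X_k)=m$.*

*Proof.* By (T), the translates $\Omega+\mathbf Gw$ are disjoint. Their union $\Omega^+$ has density $\rho=q^L\mu(\Omega)$.

A random translate of $\Omega^+$ covers, on average, a fraction $\rho$ of any given set. We can therefore choose shifts $u_1,u_2,\dots$ so that each $u_i+\Omega^+$ covers at least a fraction $\rho$ of the points not yet covered. At most $\lceil m\ln q/\rho\rceil$ shifts cover $\mathbb F_q^m$.

*First round.* User $k$ identifies the other users with $[n]$, so that $\mathcal V_i$ and $k$ form a group $\mathcal G_{k,i}$ of $S$ users. Let $z_{k,i}$ be a fresh uniform symbol in the key of this group, and let $z_k=(z_{k,i})_{i\in[m]}$.

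Let $I_k$ be the first index with $z_k\in u_{I_k}+\Omega^+$. There is a unique decomposition
$$z_k=u_{I_k}+\xi_k+\mathbf GM_k,\qquad\xi_k\in\Omega,\quad M_k\in\mathbb F_q^L.$$
User $k$ sends $X_k=(I_k,W_k+M_k)$.

Adding $\mathbf Gv$ to $z_k$ preserves $(I_k,\xi_k)$ and adds $v$ to $M_k$. Hence $M_k$ is uniform and independent of $(I_k,\xi_k)$.

Since $\Pr(I_k>i)\le(1-\rho)^i$, we have $\mathbb EI_k\le1/\rho$. Comparison with a geometric distribution gives $H(I_k)\le\log_q(e/\rho)$, which proves the bound on $H(X_k)$. If $\Omega=\{0\}$, then $X_k$ is a bijective function of $z_k+\mathbf GW_k$, and the user sends this linear message instead.

*Second round.* It is not known who will survive, so every user $l\in\mathcal U_1$ acts as a leader. From fresh symbols in one of its keys, it forms vectors $R_k^l\in\mathbb F_q^L$ for $k\in\mathcal U_1$, uniform subject to $\sum_kR_k^l=0$.

For all $k,l\in\mathcal U_1$, $i\in[m]$ and $j\in\mathcal G_{k,i}\cap\mathcal U_1$, let $P^l_{k,i,j}$ be a fresh uniform symbol in a key held by both $l$ and $j$. Such a key exists because $S\ge2$. Then
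$$j\text{ sends }\ z_{k,i}+P^l_{k,i,j},\qquad l\text{ sends }\ (\mathbf GR_k^l)_i-P^l_{k,i,j}.\tag{14}$$
Each user sends at most $K^2m$ symbols in each of the two roles.

*Decoding.* The server chooses any $l\in\mathcal U_2$. For each $k\in\mathcal U_1$, it adds the pairs in (14) and subtracts $u_{I_k}$. This reveals the word
$$\xi_k+\mathbf G(M_k+R_k^l)$$
at every position $i$ for which $\mathcal G_{k,i}$ meets $\mathcal U_2$.

If $k\in\mathcal U_2$, no position is missing. Otherwise, the sets $\mathcal V_i$ of the missing positions lie in one $d$-set. In both cases, (T) determines $M_k+R_k^l$. Summing over $k$ gives $\sum_kM_k$, and hence $\sum_kW_k$.

*Security.* Each pad occurs in just one pair of (14), so that pair is uniformly distributed subject to its sum. The whole second round can thus be sampled from the words $u_{I_k}+\xi_k+\mathbf G(M_k+R_k^l)$.

Given all inputs and all $z_k$, the tuples $(M_k+R_k^l)_{k\in\mathcal U_1}$ are independent across $l$. Each is uniform subject to having the sum
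$$\sum_{k\in\mathcal U_1}M_k=\sum_{k\in\mathcal U_1}(W_k+M_k)-\sum_{k\in\mathcal U_1}W_k.$$
So all the messages in (2) can be sampled from the desired sum and the tuple $(I_k,\xi_k,W_k+M_k)_{k\in[K]}$. This tuple is independent of the inputs, which proves (2). ∎

Example 1 is the template with $\mathcal V_i=\{i\}$, the all-one column $\mathbf G$, and the Hamming ball $\Omega$ of radius $r$ about zero. Condition (T) holds because $\xi+\mathbf 1$ and $\xi'$ agree in at most $2r<U$ positions. This proves (13). The estimate $\binom nr\ge2^{nH_2(r/n)}/(n+1)$ then gives the upper bound in Theorem 4. Its lower bound is proved in Appendix C.

### B. Choice of the groups

Draw $\mathcal V_1,\dots,\mathcal V_m$ independently and uniformly. The number of them inside a fixed $d$-set is $\mathrm{Bin}(m,p)$. By Bernstein's inequality [15], this number exceeds
$$t(m)=mp+\sqrt{2mp(1-p)h}+h\tag{15}$$
with probability at most $e^{-h}$. Since $\binom nde^{-h}=1/e$, we can fix the sets so that every $d$-set contains at most $t(m)$ of them.

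### C. The linear template

Let $L'=L+3h$ and
$$m=\bigg\lceil\frac{L'+\sqrt{2phL'}+2ph}{1-p}\bigg\rceil.$$
Solving a quadratic inequality shows that $v=(1-p)m$ satisfies $v-\sqrt{2phv}\ge L'$. Hence $m-t(m)\ge L+2h$.

Take $\Omega=\{0\}$ and a uniformly random $\mathbf G$. For fixed $\mathcal D$ and $w\neq0$, condition (T) fails with probability at most $q^{-L-2h}$. The total failure probability is at most $\binom ndq^{-2h}<1$. So a template exists, and Lemma 3 gives the upper bound in (6).

### D. The nonlinear template

The following lemma is proved in Appendix B.

**Lemma 4.** *Let $t\ge0$ be an integer, and suppose that every $d$-set contains at most $t$ of $\mathcal V_1,\dots,\mathcal V_m$. Put*
$$\sigma^2=\frac{m(q-1)}{q^2},\qquad x=t+\sqrt{\tfrac m2\ln(2q^L)}.$$
*If $4x\le\sigma^2$, there is a template on these sets with*
$$\ln\frac1{\mu(\Omega)}\le\ln(4q^L)+\frac{16(t+1)x}{\sigma^2}.$$

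Fix $\varepsilon=\varepsilon(q)>0$ such that $4(5\varepsilon+\sqrt{\varepsilon\ln q})\le(q-1)/q^2$. There are two cases.

- Suppose that $p>\varepsilon$ or $L>\varepsilon h/p$. Then $h\le ph/\varepsilon$ or $h\le\sqrt{Lph/\varepsilon}$, respectively. So the linear template already achieves (5).
- Suppose that $p\le\varepsilon$ and $L\le\varepsilon h/p$. Take $m=\lceil h/p\rceil$, so that $h\le mp\le2h$. By (15), we may take $t=\lfloor5h\rfloor$. Since $t\le5\varepsilon m$ and $L\le\varepsilon m$, we have $4x\le\sigma^2$. Lemmas 3 and 4 give
$$H(X_k)-L=O\Big(1+h\sqrt{\frac Lm}+\frac{h^2}m\Big)=O\big(1+\sqrt{Lph}+ph\big),$$
with constants depending only on $q$.

Finally, $h\le K$, $1/p\le K^s$ and $1/(1-p)\le K$. Thus $m=O(K^SL)$ in both cases, which gives the bound on the second round. This completes the proof of Theorem 2. ∎

**Remark 1.** The bound on the number of shifts in Lemma 3 shows that fixed-length messages cost only $O(\log(KL))$ further symbols. The converse bounds apply to fixed-length messages unchanged.

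**Remark 2.** For $U\ge K/2$ and fixed $S$ and $q$, a linear overhead of $O(pL+h)$ is compatible with a short second round.

Repeat Sections V-B and V-C with $(n,d)$ replaced by $(K,d+1)$, and let all users share this one list of sets. Then $p$ is replaced by a number at most $\min\{Sp,1/2\}$, and $h$ by a number at most $2h$. So $m=L+O(pL+h)$. By Bernstein's inequality, we may also require each user to lie in $O(m/K+\log K)$ of the sets.

Put $z_{k,i}$ in a key known to $\mathcal V_i\cup\{k\}$. User $k$ sends $X_k=z_k+\mathbf GW_k$. In the second round, user $j$ sends $\sum_{k\in\mathcal U_1}z_{k,i}$ for each $i$ with $j\in\mathcal V_i$, which takes $O(L/K+\log K)$ symbols. The server decodes by (T). The scheme is secure because the first round is independent of the inputs, and the second is a function of $\sum_{k\in\mathcal U_1}X_k-\mathbf G\sum_{k\in\mathcal U_1}W_k$.

## VI. Conclusions

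For fixed group size and field size, we determined the first-round overhead of secure aggregation with uncoded groupwise keys at every input length, up to logarithmic terms. When at least half of the users survive, the penalty in the capacity formula dominates only from $L\approx d/p$ onward. For shorter inputs two other terms take over, and nonlinear masks can reduce the overhead by a polynomial factor.

Three questions remain open. The first is whether $d$ or $h$ is the correct parameter in Theorem 2. The second is whether a first round much shorter than the linear bound forces a long second round. The third is how the answer changes under a small decoding error, since our converse relies on (1) holding exactly.

## Appendix A: Proof of Lemma 2

We first treat one coordinate, then a product space, and finally the hypergraph.

**Lemma 5.** *Let $f,g\ge0$ be functions on a finite probability space, with $\mathbb Ef=\mathbb Eg=1$. Then*
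$$\max fg\ge1-\mathbb E[f\ln f]-\mathbb E[g\ln g].$$

*Proof.* Let $\tau=\max fg$. Both expectations on the right are nonnegative, so we may assume $\tau<1$. Put $u=(f+g)/2$. Where $u>0$, put $\delta=(f-g)/(2u)$. Since $(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\ge\delta^2$,
$$f\ln f+g\ln g\ge2u\ln u+u\delta^2.$$
Moreover, $u\delta^2=u-fg/u\ge(u-\tau/u)^+$. Thus $f\ln f+g\ln g\ge\psi(u)$ everywhere, where
$$\psi(u)=2u\ln u+(u-\tau/u)^+,\qquad\psi(0)=0.$$
The second derivative of $\psi$ is $2/u$ below $\sqrt\tau$ and $2(u^2-\tau)/u^3$ above it. If $\tau>0$, the first derivative jumps upward at $\sqrt\tau$. So $\psi$ is convex, and Jensen's inequality gives $\mathbb E\psi(u)\ge\psi(1)=1-\tau$. ∎

For nonempty sets $A_0,A_1$, define the *potential* $\Phi=-\ln\big(\mu(A_0)\mu(A_1)\big)$.

**Lemma 6.** *Let $A_0,A_1$ be nonempty subsets of a product of $b$ finite probability spaces. Let $r\in[b]$, and suppose that $\Phi\le r^2/(4b)$. Then all but $r$ of the coordinates can be fixed so that both sections are nonempty and have potential at most $2b\Phi/r$.*

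*Proof.* We fix one coordinate at a time. Let $\Phi_j$ be the potential when $j$ coordinates remain free, and put $y_j=j\Phi_j$. We maintain the bound $y_j\le2y_b\le r^2/2$.

Suppose that $j>r$, so that $\Phi_j\le j/2$. Let $\nu_0,\nu_1$ be the product measure conditioned on the two current sections. Relative entropy to a product measure is at least the sum of the relative entropies of the marginals. So some free coordinate $i$ satisfies
$$\mathrm{KL}(\nu_{0,i}\|\mu_i)+\mathrm{KL}(\nu_{1,i}\|\mu_i)\le\Phi_j/j\quad\text{(in nats)}.$$
Let $f,g$ be the densities of these marginals with respect to $\mu_i$. Fixing coordinate $i$ to a value $v$ multiplies the measures of the two sections by $f(v)$ and $g(v)$. By Lemma 5, we can choose $v$ with $f(v)g(v)\ge1-\Phi_j/j>0$. Then
$$\Phi_{j-1}\le\Phi_j-\ln\Big(1-\frac{\Phi_j}j\Big)\le\Phi_j\Big(1+\frac1{j-\Phi_j}\Big).$$
It follows that
$$y_{j-1}\le y_j\exp\Big(\frac1{j-\Phi_j}-\frac1j\Big)\le y_j\exp\Big(\frac{2y_j}{j^3}\Big)\le y_j\exp\Big(\frac{r^2}{j^3}\Big).$$
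Since $\sum_{j>r}r^2/j^3\le1/2$, multiplying the inequalities obtained so far gives $y_{j-1}\le e^{1/2}y_b\le2y_b$. The process thus continues until $r$ coordinates remain, and then $\Phi_r\le2b\Phi/r$. ∎

*Proof of Lemma 2.* We may assume that both sets are nonempty. Let $r=\lfloor d/s\rfloor\ge d/(2s)$, and suppose that
$$\Phi\le\frac{r^2}{4b}\Big(\frac r{2b}\Big)^{s-1}.\tag{16}$$

We apply Lemma 6 in $s$ stages. At stage $i$, group the free coordinates $\mathcal V$ into $b$ blocks according to the $i$-th smallest element of $\mathcal V$. Treat each block as a single coordinate, an empty block being a one-point space.

The potential at the start of stage $i$ is at most $(2b/r)^{i-1}\Phi\le r^2/(4b)$. So Lemma 6 applies, and leaves free only the blocks indexed by some $r$-set $\mathcal D_i$.

After stage $s$, every free coordinate is a subset of $\mathcal D_1\cup\dots\cup\mathcal D_s$, which has at most $d$ elements. Both sections are nonempty. Choosing a point in each gives a $d$-close pair, contrary to separation. Hence (16) is false, and
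$$\Phi>\frac{r^{s+1}}{2^{s+1}b^s}\ge\frac{d^{s+1}}{(4s)^{s+1}b^s}.\qquad∎$$

## Appendix B: Proof of Lemma 4

Let $\theta=1/q$. The number of zeros in a uniform word of $\mathbb F_q^m$ is $\mathrm{Bin}(m,\theta)$, with variance $\sigma^2$. Let $P_j$ be the probability of exactly $j$ zeros, and $Q_j$ the probability of at least $j$ zeros. Let $j_0\ge1$ be the smallest integer with $Q_{j_0}\le1/(2q^L)$.

Given $\mathbf G$, let $\Omega$ consist of the words $\xi$ such that

- $\xi$ has at least $j_0+t$ zeros, and
- $\xi+\mathbf Gw$ has fewer than $j_0$ zeros for every $w\ne0$.

For $\xi,\xi'\in\Omega$ and $w\ne0$, the words $\xi+\mathbf Gw$ and $\xi'$ differ in more than $t$ positions. So (T) holds.

If $\mathbf G$ is uniformly random, then $\xi+\mathbf Gw$ is uniform for each fixed $\xi$ and $w\neq0$. By a union bound, each word satisfies the second condition with probability at least $1/2$. Hence some $\mathbf G$ gives
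$$\mu(\Omega)\ge Q_{j_0+t}/2.\tag{17}$$

It remains to compare $Q_{j_0+t}$ with $Q_{j_0-1}>1/(2q^L)$. By Hoeffding's inequality [15], every $j$ with $j_0-1\le j\le j_0+t-1$ satisfies $j\le\theta m+x$.

Let $J=\lfloor\sigma^2/(4x)\rfloor$. Since $4x\le\sigma^2\le x^2$, we have $\sigma^2/(8x)\le J\le x$. For $j\le i<j+J$, it follows that $i+1\le\theta m+2x\le m$, and
$$\frac{P_{i+1}}{P_i}=\frac{(m-i)\theta}{(i+1)(1-\theta)}\ge\frac{1-2x/((1-\theta)m)}{1+2x/(\theta m)}\ge1-\frac{2x}{\sigma^2}.$$
As $(1-2x/\sigma^2)^J\ge1/2$, we get $Q_{j+1}\ge JP_j/2$. Therefore
$$\frac{Q_j}{Q_{j+1}}\le1+\frac2J\le\exp\Big(\frac{16x}{\sigma^2}\Big).$$
Multiplying these $t+1$ inequalities and using (17) proves the lemma. ∎

## Appendix C: Converse Proof of Theorem 4

Here information is measured in bits. As in Section IV, there are sets $\Omega_0,\Omega_1$ of measure $2^{-a}$, where $a\le H(X_1)$. Since $s=1$, they are at Hamming distance at least $d+1$.

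We use Marton's coupling [13] of the laws $\nu_w=\mu(\cdot\mid\Omega_w)$. Generate the two tuples one coordinate at a time. At step $i$, let $\alpha_{0,i}$ and $\alpha_{1,i}$ be the conditional laws of the next coordinate given the respective pasts. Couple them so that they disagree with probability $\tau_i$, their total variation distance. The resulting tuples lie in $\Omega_0$ and $\Omega_1$, so $\sum_i\mathbb E\tau_i\ge d+1$.

By the chain rule,
$$a=\sum_{i=1}^n\mathbb E\Big[\tfrac12\mathrm{KL}(\alpha_{0,i}\|\mu_i)+\tfrac12\mathrm{KL}(\alpha_{1,i}\|\mu_i)\Big].$$
The expression in brackets is at least the mutual information between a uniform bit $B$ and a sample from $\alpha_{B,i}$. This bit can be guessed from the sample with error probability $(1-\tau_i)/2$. By Fano's inequality, the expression is at least $1-H_2((1-\tau_i)/2)$.

This function of $\tau_i$ is convex and increasing on $[0,1]$. Jensen's inequality gives
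$$a\ge n\Big(1-H_2\Big(\frac{n-d-1}{2n}\Big)\Big),$$
and $n-d-1=U-1$. ∎
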